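# Cost Based Filtering for Knapsack Constraints with a Single Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the theorem of Fahle and Sellmann that filtering a knapsack constraint for relaxed $U_2$-consistency takes time $O(n)$ per choice point after $O(n\log n)$ preprocessing. As in their work, weights and profits are positive integers, and each call tests all values against the domains it receives. Their proof sorts the items twice, by efficiency and by weight, in order to find the critical item of every subproblem. We need neither the weight ordering nor all of these critical items. The bound for an item lies between two numbers that, once the critical item is given, involve the item only through its efficiency. Scanning the efficiency ordering is therefore enough. In particular, if the items arrive in that order, even a single call takes linear time.

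**Keywords:** constraint programming, knapsack constraints, cost based filtering, relaxed consistency, Martello–Toth bound.

## 1 Introduction

Cost based filtering removes a value from a domain when a bound shows that no improving solution uses it. For a knapsack constraint on $n$ items there are up to $2n$ values to test, and computing one bound from scratch takes linear time. Fahle and Sellmann [3, Theorem 3.1] proved that, after $O(n\log n)$ preprocessing, all tests for the bound $U_2$ of Martello and Toth [7] can be carried out together in time $O(n)$.

Their proof rests on a second ordering of the items, by weight, along which they compute every bound. Filtering asks for less: we only have to know whether each bound exceeds the best known objective value. We show that the ordinary scan for the critical item answers this question in linear total time after two changes. The scan stops as soon as a simple estimate rules the value out, and it is not restarted for the next item. It may then halt before or after the critical item, but in both cases the outcome of the test is already known.

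The idea of testing items in order of efficiency is taken from Katriel, Sellmann, Upfal, and Van Hentenryck [5], who use it with the weaker linear programming bound. Our contribution is a two-sided estimate (Lemma 3.1) that yields a short proof for $U_2$ itself.

Section 2 states the filtering task, defines the bounds, and reviews earlier methods. Section 3 contains the algorithm and its proof. Section 4 compares it with the earlier approaches, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Variable Fixing for Knapsack Constraints

We are given $n$ items with positive integer weights $w_i$ and profits $p_i$, an integer capacity $C$, and a lower bound $B$. The knapsack constraint on $x\in\{0,1\}^n$ requires $w^Tx\le C$ and $p^Tx>B$. Positive profits are also the standing assumption of [3, Section 2.3]. Arithmetic operations and comparisons have unit cost.

A choice point supplies $B$ and arbitrary nonempty domains $D_i\subseteq\{0,1\}$. We write $\mathrm{KP}$ for the knapsack problem on these domains, and $\mathrm{KP}[x_i=b]$ for its restriction to $x_i=b$. Given an upper bound $U$, a value $b\in D_i$ violates *relaxed $U$-consistency* if

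$$U(\mathrm{KP}[x_i=b])\le B. \tag{1}$$

The task at a choice point is to find and remove exactly these values. As in [3], all bounds in (1) refer to the domains at the start of the call. Neither the routine of [3] nor ours repeats the tests on the domains it has just reduced, and we claim no linear bound for iterating to a fixed point.

### 2.2 Upper Bounds

The preprocessing sorts the items by nonincreasing *efficiency* $e_i:=p_i/w_i$, with ties broken arbitrarily.

At a choice point, one pass through this list sets the fixed items aside. It subtracts the weights of the included items from $C$ and their profits from $B$. If now $C<0$, the choice point fails. Otherwise, we number the free items $1,\dots,m$ in sorted order.

To avoid boundary cases, we append a dummy item $m+1$ of weight $C+1$ and profit $0$, which is never tested. We also set $e_0:=\infty$ and $e_{m+2}:=0$. Let

$$W_j:=w_1+\dots+w_j,\qquad P_j:=p_1+\dots+p_j\qquad(0\le j\le m+1).$$

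The *critical item* is the index $s$ with $W_{s-1}\le C<W_s$. The bounds of Dantzig [1] and of Martello and Toth [7] are

$$U_1:=\lfloor P_{s-1}+e_s(C-W_{s-1})\rfloor,$$

$$U_2:=\max\bigl\{\lfloor P_{s-1}+e_{s+1}(C-W_{s-1})\rfloor,\ \lfloor P_s+e_{s-1}(C-W_s)\rfloor\bigr\}.$$

If all free items fit, the dummy is critical and both bounds equal $P_m$. To obtain the bounds of $\mathrm{KP}[x_i=b]$, delete item $i$, lower the capacity by $bw_i$, apply the same formulas, and add $bp_i$. A negative capacity gives the bound $-\infty$.

### 2.3 Earlier Reduction Techniques

Ingargiola and Korsh [4] compute $U_1$ separately for each subproblem, in total time $O(n^2)$. Martello and Toth [8] locate the critical items by binary search and reach $O(n\log n)$ with $U_2$. Dembo and Hammer [2] obtain linear time with a weaker bound, which prices every change of capacity at the rate $e_s$.

Fahle and Sellmann [3] observe that the critical item of $\mathrm{KP}[x_i=b]$ moves monotonically with $w_i$. With a presorted weight ordering, they find all critical items in linear time.

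Katriel et al. [5] develop an incremental algorithm for the linear programming bound, which Malitsky, Sellmann, and Szymanek [6] extend to bounded knapsack constraints. They consider the largest weight that an item of given efficiency could have without being fixed, and use that this threshold is monotone in the efficiency on either side of $s$. The same monotonicity underlies our scan, although we compute no thresholds.

## 3 A Propagation Algorithm using Only the Efficiency Ordering

### 3.1 An Estimate in which the Weight Cancels

We first dispose of the easy tests.

- For the free items among $s-1,s,s+1$, we compute the at most six bounds from the definition, in time $O(n)$.
- Setting $x_i=1$ for $i\le s-2$, or $x_i=0$ for $i\ge s+2$, leaves the bound equal to $U_2(\mathrm{KP})$. So does giving an already fixed variable its only value.
- If $w_i>C$, the value $x_i=1$ is removed.

What remains is to test $x_i=0$ for the *left* items $i\le s-2$, and $x_i=1$ for the *right* items, those with $s+2\le i\le m$ and $w_i\le C$. Let $u_i$ be the bound $U_2$ of the subproblem in question, and put

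$$(c_i,q_i):=\begin{cases}(C+w_i,\,-p_i)&\text{if $i$ is a left item,}\\ (C-w_i,\,+p_i)&\text{if $i$ is a right item.}\end{cases}$$

The critical item of the subproblem is the index $t=t_i$ with

$$W_{t-1}\le c_i<W_t. \tag{2}$$

We have $t\ge s$ for left items and $t\le s$ for right items, so $i$ is none of $t-1,t,t+1$. Hence the definition of $U_2$ reads

$$u_i=\max\{\varphi_i(t-1,e_{t+1}),\ \varphi_i(t,e_{t-1})\},\quad\text{where}\quad \varphi_i(j,\lambda):=\lfloor P_j+q_i+\lambda(c_i-W_j)\rfloor. \tag{3}$$

Here $\lambda$ is the price of a unit of spare or missing capacity. If we choose the item's own efficiency as the price, then $p_i$ cancels against $e_iw_i$:

$$H_i(j):=\varphi_i(j,e_i)=\lfloor P_j+e_i(C-W_j)\rfloor. \tag{4}$$

**Lemma 3.1** *Let $t=t_i$.*

*(a) If $i$ is a left item, then $u_i\ge H_i(t)$, and $u_i\le H_i(j)$ for $s\le j<t$.*

*(b) If $i$ is a right item, then $u_i\ge H_i(t-1)$, and $u_i\le H_i(j)$ for $t\le j<s$.*

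*Proof.* By (2), $\varphi_i(t-1,\lambda)$ is nondecreasing and $\varphi_i(t,\lambda)$ is nonincreasing in $\lambda$. At $\lambda=e_t$ they take the same value $v$, which is the bound $U_1$ of the subproblem. Thus (3) gives $u_i\le v$. A left item has $e_i\ge e_{t-1}\ge e_t$, and a right item has $e_i\le e_{t+1}\le e_t$. Therefore

$$\begin{aligned}
H_i(t)&\le\varphi_i(t,e_{t-1})\le u_i\le v\le H_i(t-1)&&\text{in case (a),}\\
H_i(t-1)&\le\varphi_i(t-1,e_{t+1})\le u_i\le v\le H_i(t)&&\text{in case (b).}
\end{aligned}$$

A step from $j-1$ to $j$ adds $w_j(e_j-e_i)$ inside the floor in (4). So $H_i(j)$ does not decrease as $j$ moves towards $i$, which gives the remaining upper bounds. $\square$

### 3.2 The Scan

We do not compute the $t_i$ in advance. By (2), an index $k$ can still be compared with $t_i$ in constant time: $k<t_i$ means $W_k\le c_i$, and $k>t_i$ means $W_{k-1}>c_i$. The left items are handled as follows, with all removals taking effect at the end of the call.

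```
k := s
for i := 1 to s-2 do
    while k < t_i and H_i(k) > B do k := k+1
    if k < t_i: remove 0 from D_i
    if k = t_i: evaluate (3), and remove 0 from D_i if u_i <= B
    if k > t_i: keep the value
```

The decision for $k=t_i$ is the test (1) itself. We check the other two.

- If $k<t_i$, the loop stopped because $H_i(k)\le B$. Lemma 3.1(a) gives $u_i\le B$.
- If $k>t_i$, the pointer left position $t_i$ while handling an earlier item $h<i$, so $H_h(t_i)>B$. Since $e_i\le e_h$ and $C-W_{t_i}<0$, Lemma 3.1(a) and (4) give $u_i\ge H_i(t_i)\ge H_h(t_i)>B$.

The right items are handled by the mirrored scan. We start at $k=s$, take the items by decreasing index, and decrease $k$ while $k>t_i$ and $H_i(k-1)>B$. If the loop ends at $k=t_i$, we evaluate (3). Otherwise we use Lemma 3.1(b).

- If $k>t_i$, then $u_i\le H_i(k-1)\le B$, and we remove $1$ from $D_i$.
- If $k<t_i$, the pointer left position $t_i$ while handling an item $h>i$. Since $e_i\ge e_h$ and $C-W_{t_i-1}\ge0$, we get $u_i\ge H_i(t_i-1)\ge H_h(t_i-1)>B$, and we keep the value.

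In each scan, $k$ moves in one direction within $\{1,\dots,m+1\}$, and the remaining work is constant per item. This proves the theorem of Fahle and Sellmann in the following form.

**Theorem 3.2** *Consider a knapsack constraint with positive integer weights and profits. After the items have been sorted by efficiency in time $O(n\log n)$, filtering for relaxed $U_2$-consistency takes time $O(n)$ per choice point. That is, for any given domains and any $B$, exactly the values with $U_2(\mathrm{KP}[x_i=b])\le B$ are found and removed within this time. No other preprocessing is needed.*

**Corollary 3.3** *In the same setting, $\Omega(\log n)$ calls take amortized time $O(n)$ each. If the items are supplied in efficiency order, every call, including the first, takes time $O(n)$ without preprocessing.*

**Remark 3.4** The inequalities in the proof of Lemma 3.1 enclose both $u_i$ and $v$. So the scan also works for any bound between $U_2$ and $U_1$ that can be evaluated in constant time once the critical item is known. This includes $U_1$. It also includes the version of $U_2$ that takes the two neighbors of the critical item from the original list, whether or not they are fixed. That choice only moves both prices in (3) towards $e_t$. Theorem 3.2 therefore holds under either convention.

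## 4 Comparison

A small instance shows why no weight ordering is needed. Let $C=16$ and $B=97$, with the items below, so that $s=5$.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $w_i$ | 4 | 1 | 9 | 1 | 3 | 3 | 3 | 3 |
| $p_i$ | 32 | 7 | 63 | 6 | 15 | 12 | 6 | 3 |

The left items $1,2,3$ have critical items $6,5,8$. The method of [3] reorders them by weight to make this sequence monotone. Our scan takes them as they come.

1. For item 1, we have $H_1(5)=107>B$. The pointer reaches $t_1=6$, and the value stays because $u_1=98$.
2. For item 2, the pointer is already past $t_2$. The value stays, and no bound is evaluated.
3. For item 3, we have $H_3(6)=100$ and $H_3(7)=85$. The pointer stops at $7$, and $x_3$ is fixed to $1$ before its critical item is reached.

Table 1 lists what the three methods for $U_2$ require.

| Method | Orderings | Critical items of the subproblems | Time per call |
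|---|---|---|---|
| Martello and Toth [8] | efficiency | all found, by binary search | $O(n\log n)$ |
| Fahle and Sellmann [3] | efficiency and weight | all found, in weight order | $O(n)$ |
| Section 3 | efficiency | used only if the pointer stops on them | $O(n)$ |

*Table 1: Requirements of the filtering methods for bound $U_2$.*

Like the proof in [3], ours uses a monotone pointer. It does without the second sort, the permutation linking the two orderings, and the computation of all critical items. Lemma 3.1 takes their place. Compared with [5, 6], it treats the stronger bound $U_2$ and keeps no incremental data structures. Those papers pursue a further goal, sublinear expected time, which we do not address.

## 5 Conclusions

We have reproved the linear time filtering theorem for knapsack constraints using only the ordering that already appears in the definition of the bound. When capacity is priced at the efficiency of the tested item, its weight drops out of the estimate. A step of the pointer that was justified for one item is then justified for all later items of the same scan, so the pointer never has to return. The resulting routine makes exactly the decisions prescribed by $U_2$, for arbitrary sets of included and excluded items.
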